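\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A simple universality proof for a rotation equivariant\\ point-cloud network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The point-cloud network of Finkelshtein, Baskin, Maron and Dym, with tensors of
even order $K$, expresses all polynomials of degree at most $K$ that are
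permutation equivariant and invariant to rigid motions. The known proof rests on
the invariant theory of both the orthogonal and the symmetric group. We give a
short, self-contained proof that needs neither. We average a polynomial over
Gaussian matrices and over all self-maps of the set of points. The network can
compute every such average, and inspecting one coefficient shows that averaging
is injective, hence surjective.
\end{abstract}

\section{Introduction}

A network for point clouds should respect relabelings and rigid motions of its
input, and should still be able to represent every function with these
symmetries. \citet{dym2021} established this universality property for Tensor
Field Networks \citep{thomas2018}. Building on their work, \citet{fink2022}
designed a network $\gF(K,C)$ with $C$ channels, made only of tensor products,
contractions and channel mixing. Their main theorem says that for even $K$ and
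large $C$ it expresses, exactly, every permutation equivariant and rigid motion
invariant polynomial of degree at most $K$. Exact statements of this kind have
recently been used to obtain quantitative completeness guarantees for other
architectures \citep{hordan2026}.

The network is elementary, but the proof of the theorem is not. It takes three
ingredients from \citet{dym2021}. The first is a spanning lemma, which relies on
the description of permutation equivariant polynomials by power sums
\citep{segol2020}. The second is the classification of invariant linear
functionals on tensors, which is a form of the first fundamental theorem (FFT)
for the orthogonal group \citep{weyl1946}. The third is a symmetrization theorem
that joins the other two.

The most direct earlier route we know is that of \citet[Theorem~3.1]{shapeev2016},
who shows that contractions of moment tensors span the invariant polynomials. He
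quotes the FFT, and then uses an induction to replace sums over distinct indices
by unrestricted sums. The FFT also underlies the analogous results for tensor
inputs in \citet{kunisky2024}. Its classical proofs go through the Capelli
identity or the representation theory of the general linear group; see
\citet{darondeau2026} for a recent account. For graph networks there is a short
argument based on the Stone--Weierstrass theorem \citep{maehara2019}, but it
quotes a separation theorem and yields approximation, not exact representation
in a prescribed degree.

In this paper we replace all three ingredients by the injectivity of one linear
map. The proof takes about a page. Its only tools are Gram--Schmidt
orthogonalization, the formula for Gaussian moments (derived below), and the
fact that an injective linear map of a finite dimensional space to itself is
onto. It gives an explicit number of channels, independent of the number of
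points.

Several of the ideas have precedents. Triangular factorization is used to show
that a Gaussian expectation operator is triangular in the construction of zonal
polynomials by \citet{takemura1984}; there the functions are polynomials in a
symmetric matrix from the outset. The triangular relation between sums over all
maps and sums over injective maps is standard \citep{lovasz2012}, and drives
Shapeev's induction. The network weights in Appendix~\ref{app:layers} are
essentially those of \citet{dym2021} and \citet{fink2022}. To the best of our
knowledge, what is new is to combine the two averages into one operator on the
space of \emph{all} equivariant polynomials, and to deduce the theorem from its
injectivity, without first describing the invariants of either group.

\subsection{Preliminaries}

\paragraph{Group actions and equivariance}
Write $[n]=\{1,\ldots,n\}$. A point cloud $X\in\RR^{3\times n}$ has columns $X_i$
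and entries $X_{a,i}$. For any map $\phi:[n]\to[n]$, bijective or not, put
$X^\phi=(X_{\phi(1)},\ldots,X_{\phi(n)})$. Let $\gP_K$ be the finite dimensional
space of polynomial maps $p:\RR^{3\times n}\to\RR^n$ of degree at most $K$ with
\begin{equation}\label{eq:equi}
p_j(RX^\sigma)=p_{\sigma(j)}(X)
\qquad\text{for all } R\in\gO(3),\ \sigma\in S_n,\ j\in[n].
\end{equation}
Such a map is determined by $p_1$, and $p_1(X^\sigma)=p_1(X)$ whenever
$\sigma(1)=1$. As in \citet{fink2022}, rigid motions include reflections. The
polynomials in their theorem are thus the translation invariant members of
$\gP_K$.

\paragraph{Tensors}
Let $\gT_k=(\RR^3)^{\otimes k}$, with $\gT_0=\RR$. For $s<t$, the contraction
$\tr_{s,t}:\gT_k\to\gT_{k-2}$ is the linear map that deletes the factors
$y_s,y_t$ from $y_1\otimes\cdots\otimes y_k$ and multiplies the result by
$\langle y_s,y_t\rangle$.

\paragraph{Gaussian moments}
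A \emph{pairing} of $[k]$ is a partition of $[k]$ into two-element sets. There
are none for odd $k$ and $(k-1)!!$ for even $k$, where $(-1)!!=1$. Centered,
jointly Gaussian variables $Z_1,\ldots,Z_k$ satisfy the formula of
\citet{isserlis1918},
\begin{equation}\label{eq:wick}
\EE[Z_1\cdots Z_k]=\sum_{\text{pairings }\pi}\ \prod_{\{s,t\}\in\pi}\EE[Z_sZ_t].
\end{equation}
To see this, take $Z=\sum_t u_tZ_t$ in the one-dimensional identity
$\EE e^Z=e^{\EE[Z^2]/2}$ and compare the coefficients of $u_1\cdots u_k$.

\section{Method}

\subsection{Setup and overview}
By \eqref{eq:equi}, a polynomial $p\in\gP_K$ is recovered by averaging
$p_1(RX^\sigma)$ over orthogonal matrices $R$ and permutations $\sigma$ with
$\sigma(1)=j$. This average is hard to expand, because neither the entries of
$R$ nor the values of $\sigma$ are independent. We therefore make them
independent. Let $G$ be a $3\times3$ matrix of independent standard Gaussians,
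and define the linear operator
\begin{equation}\label{eq:S}
(\gS p)_j(X)=\sum_{\substack{\phi:[n]\to[n]\\ \phi(1)=j}}\EE\,p_1(GX^\phi).
\end{equation}
We no longer recover $p$, but we do not need to. It is enough to show that the
network expresses each $\gS p$, and that $\gS$ is a bijection of $\gP_K$.

\subsection{Equivariant layers}
We recall the layers of \citet{fink2022}. They act on arrays
$V=(V_{jc})\in\gT_k^{n\times C}$, where $j$ indexes points and $c$ indexes
channels. The ascending, descending and linear layers, with real parameters
$\alpha$, $\beta$ and $\gamma$, are
\begin{align*}
\gA(V,X)_{jc}&=\alpha_{1c}\,X_j\otimes V_{jc}
   +\alpha_{2c}\sum_{i\neq j}X_i\otimes V_{ic},\\
\gD(V)_{jc}&=\sum_{1\le s<t\le k}\beta_{s,t,c}\,\tr_{s,t}(V_{jc}),
\qquad\qquad
\gL(V)_{jc'}=\sum_c\gamma_{cc'}V_{jc}.
\end{align*}

\subsection{Architecture}
Let $K$ be a positive even integer. Starting from $U^{(0)}_{jc}=1$, the network
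computes
\[
U^{(k)}=\gL\big(\gA(U^{(k-1)},X)\big),\qquad k=1,\ldots,K.
\]
It then sets $V^{(K)}=U^{(K)}$ and computes
\begin{equation}\label{eq:down}
V^{(k-2)}=\gL\big(\mathrm{concat}(\gD(V^{(k)}),U^{(k-2)})\big),
\qquad k=K,K-2,\ldots,2.
\end{equation}
Each layer has its own parameters, and the linear layers in \eqref{eq:down} map
$2C$ channels to $C$. The set of all resulting functions
$X\mapsto V^{(0)}\in\RR^{n\times C}$ is $\gF(K,C)$.

\paragraph{Chain polynomials}
Fix an even $k$ with $0\le k\le K$, a subset $B\subseteq[k]$ and a pairing $\pi$
of $[k]$. A \emph{$B$-chain from $j$} is a tuple $(j_0,\ldots,j_k)\in[n]^{k+1}$
with $j_0=j$ and with $j_t=j_{t-1}$ for all $t\in B$. The corresponding
\emph{chain polynomial} is
\begin{equation}\label{eq:chain}
h^{k,B,\pi}_j(X)=\sum_{B\text{-chains from }j}\
\prod_{\{s,t\}\in\pi}\langle X_{j_s},X_{j_t}\rangle .
\end{equation}
For $k=0$ it is the constant $1$. Chain polynomials lie in $\gP_K$, since
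orthogonal matrices preserve inner products, and a permutation $\sigma$ maps the
$B$-chains from $j$ bijectively to those from $\sigma(j)$. The number of triples
$(k,B,\pi)$ is
\[
C(K)=\sum_{k=0,2,\ldots,K}2^k\,(k-1)!!\,.
\]
Each chain polynomial is the output of one channel with weights in $\{0,1\}$.
This is checked in Proposition~\ref{prop:network}.

\section{Theoretical properties}

The following is the main theorem of \citet{fink2022}, with an explicit width.
Appendix~\ref{app:power} contains the precise statement and the proof.

\begin{theorem}[informal]\label{thm:informal}
If $K$ is even and $C\ge C(K)$, then $\gF(K,C)$ expresses all rigid motion
invariant, permutation equivariant polynomials of degree at most $K$. Followed by
sum pooling, it expresses all the permutation invariant ones.
\end{theorem}

The proof has two steps. First, expanding \eqref{eq:S} by \eqref{eq:wick} writes
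$\gS p$ as a combination of chain polynomials. Second, orthogonal invariance lets
us replace $G$ by a triangular matrix with positive diagonal. All contributions
to a suitable extremal monomial then have the same sign, so $\gS p\neq0$ when
$p\ne0$.

For example, take $n=2$, $p_1=p_2=\langle X_1,X_2\rangle$ and $r_j=\|X_j\|^2$.
Then $(\gS p)_j=3\sum_i\langle X_j,X_i\rangle$, a multiple of a chain polynomial.
Thus $\gS p=3p+3r$: the term involving two points survives, and a term involving
one point is added. Since $\gS r=6r$, we get $p=\gS(p/3-r/6)$.

Approximation of continuous functions follows as usual
\citep[Lemma~1]{dym2021}. Approximate a continuous function satisfying
\eqref{eq:equi} by a polynomial, uniformly on a Euclidean ball about the origin.
Averaging this polynomial over $\gO(3)\times S_n$ puts it in some $\gP_K$ without
increasing the error.

\section{Conclusion and future work}
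The universality of $\gF(K,C)$ follows from the injectivity of one averaging
operator. The dimension $3$ plays no role, so the same proof and the same $C(K)$
work for point clouds in $\RR^d$. The FFT is a by-product of the argument: if the
sum over $\phi$ and the last term of the weight \eqref{eq:weight} are omitted,
the two steps show that every orthogonally invariant polynomial is a polynomial
in the inner products $\langle X_i,X_j\rangle$.

We have not tried to minimize the width. Our bound gives $5$, $53$ and $1013$
channels for $K=2,4,6$, but many triples define the same polynomial, and we mix
channels only in the last layer. It would be interesting to know how much can be
saved by mixing them earlier.

\appendix

\section{Layer computations}\label{app:layers}

\begin{proposition}\label{prop:network}
If $C\ge C(K)$, every linear combination of the chain polynomials
\eqref{eq:chain} is the first channel of some $f\in\gF(K,C)$.
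\end{proposition}

\begin{proof}
Give each triple $(k,B,\pi)$ its own channel, whose index we suppress. Parameters
not mentioned below are zero.

\medskip\noindent\textbf{Ascending layers.}
Let the linear layers on the way up be the identity. For $t\in[k]$, in the layer
producing $U^{(k+1-t)}$, take $(\alpha_1,\alpha_2)=(1,0)$ if $t\in B$ and $(1,1)$
otherwise. Then
\[
U^{(k+1-t)}_{j_{t-1}}=\sum_{j_t}X_{j_t}\otimes U^{(k-t)}_{j_t},
\]
where $j_t=j_{t-1}$ if $t\in B$, and $j_t$ runs over $[n]$ otherwise. Hence
$U^{(k)}_j$ is the sum of $X_{j_1}\otimes\cdots\otimes X_{j_k}$ over the
$B$-chains from $j$.

\medskip\noindent\textbf{Descending layers.}
Arrange that $V^{(k)}=U^{(k)}$ in this channel. This is automatic if $k=K$, and
otherwise the linear layer producing $V^{(k)}$ can copy its input $U^{(k)}$. In
each of the remaining $k/2$ steps, let $\gD$ contract one remaining pair of
$\pi$, at its current positions, and let $\gL$ copy the result. The channel then
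outputs $h^{k,B,\pi}$.

To obtain a linear combination of these outputs in the first channel, replace
the first column of the last matrix $\gamma$ by that combination of its columns.
\end{proof}

\section{Expressive power proofs}\label{app:power}

\begin{theorem}[Precise form of Theorem~\ref{thm:informal}]\label{thm:main}
Let $K$ be a positive even integer, $n\ge1$ and $C\ge C(K)$. For each
$p\in\gP_K$ there is $f\in\gF(K,C)$ such that $p_j(X)=f_{j1}(X)$ for all
$X\in\RR^{3\times n}$ and $j\in[n]$.
\end{theorem}

Translation invariance is not assumed. When it holds, we also have
$p_j(X)=p_j(\bar X)=f_{j1}(\bar X)$, where $\bar X=X-\frac1nX1_n1_n^T$ is the
centered cloud. Taking $p=(q/n,\ldots,q/n)$ gives the invariant case.

\begin{corollary}
With $K,n,C$ as above, let $q:\RR^{3\times n}\to\RR$ be a polynomial of degree at
most $K$, invariant to permutations and rigid motions. Then
$q(X)=\sum_{j=1}^nf_{j1}(\bar X)$ for some $f\in\gF(K,C)$.
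\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H\subseteq\gP_K$ be the span of the chain polynomials. We show that the
operator $\gS$ of \eqref{eq:S} maps $\gP_K$ injectively into $H$. Then $H=\gP_K$
by dimension, and Proposition~\ref{prop:network} gives the theorem.

\medskip\noindent\textbf{The image of $\gS$ lies in $H$.}
Consider a monomial of $p_1$,
\begin{equation}\label{eq:mono}
\nu=X_{a_1,i_1}\cdots X_{a_k,i_k},\qquad
i_0:=1\le i_1\le\cdots\le i_k,\qquad k\le K .
\end{equation}
The entries of $GX$ are centered and jointly Gaussian, with
$\EE[(GX)_{a,i}(GX)_{b,l}]=\delta_{ab}\langle X_i,X_l\rangle$. So by
\eqref{eq:wick},
\[
\EE\,\nu(GX^\phi)=\sum_{\text{pairings }\pi}\ \prod_{\{s,t\}\in\pi}
\delta_{a_sa_t}\langle X_{\phi(i_s)},X_{\phi(i_t)}\rangle ,
\]
which is zero for odd $k$. Put $B=\{t\in[k]:i_t=i_{t-1}\}$ and
$I=\{i_0,\ldots,i_k\}$. Equal indices $i_t$ are consecutive. Hence, as $\phi$ runs
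over the maps with $\phi(1)=j$, the tuple $(\phi(i_0),\ldots,\phi(i_k))$ runs over
the $B$-chains from $j$, each $n^{n-|I|}$ times. The contribution of $\nu$ to
$\gS p$ is therefore a linear combination of the $h^{k,B,\pi}$.

\medskip\noindent\textbf{$\gS$ is injective.}
Let $0\ne p\in\gP_K$, so that $p_1=\sum_\nu c_\nu\nu\neq0$. Give a monomial of the
form \eqref{eq:mono} the weight
\begin{equation}\label{eq:weight}
w(\nu)=a_1+\cdots+a_k+|I|,\qquad I=\{1,i_1,\ldots,i_k\}.
\end{equation}
Choose $\mu$ of largest weight among the monomials occurring in $p_1$, and scale
$p$ so that $c_\mu=1$. We claim that for every invertible matrix $G$, the
coefficient of $\mu$ in
\[
Q_G(X)=\sum_{\phi(1)=1}p_1(GX^\phi)
\]
is positive. This suffices: a Gaussian matrix is almost surely invertible, so the
coefficient of $\mu$ in $(\gS p)_1=\EE\,Q_G$ is then positive too.

Gram--Schmidt, applied to the columns of $G$ from last to first, gives $G=RL$
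with $R$ orthogonal and $L$ lower triangular with positive diagonal. By
\eqref{eq:equi}, $p_1(GX^\phi)=p_1(LX^\phi)$. Thus $Q_G$ is the sum of the terms
\[
c_\nu\,L_{a_1b_1}\cdots L_{a_kb_k}\cdot
X_{b_1,\phi(i_1)}\cdots X_{b_k,\phi(i_k)}
\]
over the monomials $\nu$ occurring in $p_1$, the maps $\phi$ fixing $1$, and the
indices $b_t\le a_t$. If the monomial in such a term is $\mu$, then
\[
w(\mu)=\sum_t b_t+|\phi(I)|\ \le\ \sum_t a_t+|I|=w(\nu)\ \le\ w(\mu).
\]
So $b_t=a_t$ for all $t$, and $\phi$ is injective on $I$. Hence $\phi$ agrees on
$I$ with a permutation $\sigma$ fixing $1$, and $\mu(X)=\nu(X^\sigma)$. Since
$p_1(X^\sigma)=p_1(X)$, this forces $c_\nu=c_\mu=1$. Every term contributing to
$\mu$ therefore has coefficient $L_{a_1a_1}\cdots L_{a_ka_k}>0$. There is at least
one such term, given by $\nu=\mu$, $\phi=\mathrm{id}$ and $b_t=a_t$. This proves
the claim, and the theorem.
\end{proof}

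\end{document}
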